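# Predictive Information Bounds the Local Minima of Maximum Likelihood with Observation Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—Recursive maximum likelihood (RML) approaches stationary points of the Kullback-Leibler divergence (KLD) rate, but this does not tell us how good the fitted model is. We answer this question for state-space models in which past observations are fed back through an unrestricted kernel. For any stationary source with a bounded conditional density, every stationary point whose kernel is bounded above and away from zero has a KLD no larger than the mutual information between past and future, given the feedback. The bound does not depend on the state space and allows misspecification. For finite state, observation and feedback alphabets, it holds at every local minimum. In that case, with a small floor on the probabilities, a long feedback window and a small constant step-size, RML predicts any stationary ergodic source nearly optimally from every initialization. If the sensor is known, positive and invertible, feedback into the state alone suffices, and the RML filter approximates the Bayes filter of the hidden signal. The bound is attained. A six-state example shows that it cannot be replaced by the error of the best predictor based on the feedback.**

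## I. Introduction

Models with hidden data are usually fitted by local ascent of the likelihood. The batch method is the expectation-maximization (EM), or Baum-Welch, algorithm [2], and the online method is RML. RML was analyzed for the hidden Markov model (HMM) in [3] and for autoregressions with Markov regime in [4]. Convergence to a single point, with rates, was proved in [5], and nonlinear state-space models were treated in [6]. These results identify the limit as a stationary point of the KLD. They leave its value uncontrolled.

For HMMs, the guarantees of Yang, Balakrishnan and Wainwright [7] and their extension in [8] require an initialization near a global optimum. Spectral methods [9] avoid the likelihood and require an HMM source with rank conditions. Global results for likelihood-type criteria exist for linear models [10], [11]. Gaussian mixtures can have arbitrarily bad local optima [12], although global convergence holds for a single Gaussian source [13] and for univariate mixtures with free weights [14]. These positive results assume that the model contains the source.

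Schwartz, Gannot, Habets and Noam [1] extended the state-space model so that past observations affect both the hidden state and the output. Their motivation was the Lombard effect, in which a speaker reacts to what is heard. They studied convergence to a local minimum of the KLD, with misspecified models in mind.

We show that this feedback controls the quality of the local minima. If the feedback kernel is a free parameter, then every stationary point with a kernel bounded above and away from zero satisfies

$$\text{KLD per sample}\;\le\; I(\text{past};\,\text{future}\mid\text{feedback}). \tag{1}$$

The source need only be stationary, with a bounded conditional density. The right-hand side tends to zero with the length of the feedback window whenever the predictive information is finite. To our knowledge, (1) is the first bound of this kind for all stationary points of a hidden Markov likelihood with an arbitrary state space and source.

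For finite alphabets we deduce global guarantees for RML and for population EM. We also treat a known sensor with feedback into the state only. Moon and Weissman [17] obtained universal filters from the global maximizer of an HMM likelihood (see [18] for another construction). With a long feedback window and a small probability floor, any stationary point suffices.

Two other results are close in spirit. Sharan et al. [16] bound the error of the best Markov predictor by the predictive information; that fit is a convex problem. Shamir [15] shows that local minima of residual networks are no worse than the linear baseline they contain. The corresponding statement is false here: a local minimum can be worse than the Markov baseline by a constant, even when that baseline is almost exact.

The price of a window is a number of parameters exponential in its length. Moreover, (1) does not say that hidden states improve on the Markov baseline. A complementary theorem does so for positive local minima with redundant states.

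Sec. II introduces the information quantities, and Sec. III the model and algorithms. The results are stated in Sec. IV and illustrated in Sec. V. The main theorem is proved in Sec. VI, and Sec. VII concludes. The other proofs are in the appendices.

## II. Estimation from Dependent Observations

### A. Problem Formulation

The observations $z_n$, $n\in\mathbb Z$, take values in $\mathsf Z$, and the hidden states in $\mathsf X$. Both are standard Borel spaces with finite reference measures (counting measures if they are finite). Write $\mathcal Z_n=(\ldots,z_{n-1},z_n)$. Expectations are taken under the true law, and logarithms are natural.

**Assumption 1.** *The source $\{z_n\}$ is stationary, and $z_1$ has a conditional probability density function (p.d.f.) $h(\cdot|\mathcal Z_0)$ that is bounded by a constant.*

This is assumed throughout. It holds for every stationary source on a finite alphabet. The entropy rate $H=-E\log h(z_1|\mathcal Z_0)$ is then finite.

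A *feedback* is a fixed function $s_n$ of $\mathcal Z_n$ that obeys a recursion $s_n=\psi(s_{n-1},z_n)$. The main case is the *window* $s_n=(z_{n-N+1},\ldots,z_n)$. A threshold indicator, as in [1, Sec. V-A], is another. Let $q(\cdot|s_0)$ be the conditional p.d.f. of $z_1$ given $s_0$.

### B. Predictive Information: A Review

Define the conditional mutual informations

$$\mathcal I^T=I(\mathcal Z_0;z_1,\ldots,z_T\mid s_0),\qquad \delta=\mathcal I^1,\qquad \mathcal I=\mathcal I^\infty . \tag{2}$$

Thus $\delta=-E\log q(z_1|s_0)-H$ is the KLD of the best predictor based on the feedback. Since $s_j$ is a function of $(s_0,z_1,\ldots,z_j)$, the chain rule gives $\mathcal I^T\le T\delta$. For a window of length $N$ we add the subscript $N$, and the chain rule gives

$$\mathcal I_N=\sum_{j\ge N}\delta_j . \tag{3}$$

The quantity $\mathcal I_0$ is the predictive information [19]. If it is finite, then $\mathcal I_N\to0$. On a finite alphabet, $\delta_N\to0$ for every stationary source.

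## III. Recursive ML with Observation Feedback

### A. Hidden-data Model

The parameter is the kernel

$$\theta(z,x'|x,s)=m(z|x,s)\,\phi(x'|x,s,z), \tag{4}$$

an arbitrary conditional p.d.f. of $(z_n,x_{n+1})$ given $(x_n,s_{n-1})$. For a window, this is the model of [1, Asm. 1] with $N_m=N$ and $N_\phi=N+1$. Even for $N=0$, the latest observation affects the next state.

Write $K_n(x,x')=\theta(z_n,x'|x,s_{n-1})$, and use matrix notation for integration over $\mathsf X$. With $\mu$ uniform, the likelihood and the KLD rate are

$$f_n=\mu K_1\cdots K_n\mathbf 1,\qquad \bar k(\theta)=\limsup_{n\to\infty}\Big(-\frac1nE\log f_n\Big)-H\;\ge0 . \tag{5}$$

**Definition 2.** *A kernel is* positive *if $a\le\theta\le b$ for constants $0<a\le b<\infty$. A positive kernel is* stationary in *a convex set $\Theta$ if the derivative of $\bar k$ at $\theta$ toward every element of $\Theta$ is nonnegative. Its* gap *is*

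$$G(\theta)=\sup_{\tilde\theta}\Big\{-\frac{d}{dt}\,\bar k\big(\theta+t(\tilde\theta-\theta)\big)\Big|_{t=0+}\Big\},$$

*where the supremum is over bounded kernels. It is* stationary *if $G(\theta)=0$.*

These derivatives exist by Lemma 13.

### B. Algorithms

For finite alphabets, let $\Theta$ be a compact convex set of positive kernels, with Euclidean projection $\Pi_\Theta$. Let $\nabla$ denote the gradient in the entries of $\theta$. RML [3] starts from $\theta_0\in\Theta$, $\hat\pi_0=\mu$ and $\dot\pi_0=0$. With $K_n$ evaluated at $\theta_{n-1}$, it computes

$$\hat p_n(z_n)=\hat\pi_{n-1}K_n\mathbf 1,\qquad U_n=\frac{\dot\pi_{n-1}K_n+\hat\pi_{n-1}\nabla K_n}{\hat p_n(z_n)},\qquad Y_n=U_n\mathbf 1, \tag{6a}$$

$$\hat\pi_n=\frac{\hat\pi_{n-1}K_n}{\hat p_n(z_n)},\qquad \dot\pi_n=U_n-Y_n\hat\pi_n,\qquad \theta_n=\Pi_\Theta(\theta_{n-1}+\epsilon Y_n). \tag{6b}$$

Its prediction error $D_n$ is the KLD between $h(\cdot|\mathcal Z_{n-1})$ and $\hat p_n(\cdot)$.

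Let $c_\theta(x,s,z,x')$ be the limiting expected frequency of the transition $(x,s,z,x')$, when the hidden path is drawn from its posterior under $\theta$. Population EM is the iteration

$$\theta^{(\ell+1)}\in\operatorname*{argmax}_{\theta\in\Theta}\ \sum c_{\theta^{(\ell)}}\log\theta . \tag{7}$$

**Comment 1.** *The recursion in [1, (21)] holds the previous filter fixed when differentiating. Its mean step is therefore not the gradient in general; for instance, it vanishes for a parameter that affects the observations only after a delay. We keep the filter derivative $\dot\pi_n$ and do not use the convergence theorem of [1].*

## IV. Global Guarantees

### A. Regularity Conditions

The main theorem needs only Asm. 1. Its consequences use the following.

**Assumption 3.** *There are $N_x<\infty$ states, $N_z<\infty$ observation values, and finitely many feedback values.*

For $0<\gamma\le1/2$, put

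$$M=\frac{N_xN_z}{\gamma},\qquad \Theta_\gamma=\{\theta:\theta\ge1/M\},\qquad \mathcal J=\min\Big\{\mathcal I,\ M\delta\big(3+\log^+\tfrac1\delta\big)\Big\}, \tag{8}$$

with $\mathcal J=0$ if $\delta=0$. For fixed $\gamma$ and $N_x$, we have $\mathcal J\to0$ as the window grows, for every stationary source.

**Assumption 4 (known sensor).** *There is an $\mathsf X$-valued signal $x_n^*$, jointly stationary with $z_n$, such that $\Pr\{z_n=z\mid x_n^*,\mathcal Z_{n-1}\}=m(z|x_n^*)$. The matrix $m$ is known, has positive entries, and has linearly independent rows.*

The signal need not be Markov, and it may react to past observations in any way. Fix $\kappa$ such that $\|v\|_1\le\kappa\|vm\|_1$ for all row vectors $v$. Under Asm. 4 we fit only the transitions:

$$\Theta^m_\gamma=\big\{m(z|x)\,\phi(x'|x,\psi(s,z)):\ \phi\ge\gamma/N_x\big\}. \tag{9}$$

### B. Bounds on Stationary Points

**Theorem 5.** *Under Asm. 1, every positive kernel satisfies*

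$$\bar k(\theta)\le\mathcal I+\log\big(1+G(\theta)\big). \tag{10}$$

*In particular, $\bar k(\theta)\le\mathcal I$ at every positive stationary point.*

**Corollary 6.** *Under Asms. 1 and 3:*

*(a) Every local minimum of $\bar k$ over all kernels, including those with zero entries, satisfies $\bar k\le\mathcal I$.*

*(b) Every point that is stationary in $\Theta_\gamma$ satisfies $\bar k\le\mathcal J+2\gamma$.*

*Proof.* See Sec. VI. □

In (9), the past reaches the output only through the state. Let $\alpha_n$ be the model's conditional law of $x_n$ given $\mathcal Z_n$, and let $\alpha_n^*$ be the true conditional law of $x_n^*$.

**Theorem 7.** *Under Asms. 1, 3 and 4, every point that is stationary in $\Theta^m_\gamma$ satisfies*

$$\bar k\le\delta+2\gamma+14M^2\sqrt{\mathcal J},\qquad E\|\alpha_0-\alpha_0^*\|_1\le2\kappa\sqrt{2\bar k}. \tag{11}$$

*Proof.* See App. A. □

### C. Convergence Theorems

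**Theorem 8.** *Let Asms. 1 and 3 hold, and let the source be ergodic. Let $\Theta$ be a compact convex set of positive kernels, with $\bar k\le B$ at all points stationary in $\Theta$. For every $\eta>0$ there is $\epsilon_0>0$ such that, for all $\epsilon\in(0,\epsilon_0]$ and all $\theta_0\in\Theta$, the recursion (6) satisfies*

$$\limsup_{n\to\infty}\frac1n\sum_{j=1}^nD_j\le B+\eta\quad\text{with probability one (w.p.1).}$$

**Corollary 9.** *Fix a stationary ergodic source on a finite alphabet, a finite $N_x$, and $\eta>0$. Take $\gamma$ small enough, then the window long enough, then $\epsilon$ small enough. From every initialization, w.p.1:*

*(a) RML on $\Theta_\gamma$ has $\limsup\frac1n\sum_{j\le n} D_j\le\eta$.*

*(b) Under Asm. 4, RML on $\Theta_\gamma^m$ has $\limsup\frac1n\sum_{j\le n}\|\hat\alpha_j-\alpha_j^*\|_1\le\eta$, where $\hat\alpha_j(x)\propto\hat\pi_{j-1}(x)m(z_j|x)$.*

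**Theorem 10.** *Under Asms. 1 and 3, population EM on $\Theta_\gamma$ satisfies, from every initialization and for all $\ell\ge1$,*

$$\bar k(\theta^{(\ell)})\le\mathcal J+2\gamma+4M/\ell .$$

*Proof.* The last three results are proved in App. B. □

The term $4M/\ell$ depends neither on the window length nor on any mixing property of the source.

The final result gives a condition under which no error term remains. It is an analogue of the rank-deficiency certificate of Burer and Monteiro [22].

**Theorem 11.** *Under Asms. 1 and 3, let $\theta$ be a positive local minimum of $\bar k$. Suppose that a subspace $\mathcal R$ of row vectors has codimension $r\ge1$, contains a probability vector, and is invariant under all the matrices $\theta(z,\cdot|\cdot,s)$. Then $\bar k(\theta)\le\bar k(\theta')$ for every $r$-state kernel $\theta'$ with the same feedback.*

*Proof.* See App. C. □

Splitting a state into $r+1$ identical, equally weighted copies preserves $\bar k$ and creates such a subspace. Hence, if an $r$-state kernel generates the source, no positive kernel with $\bar k>0$ is a local minimum after this split.

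## V. Examples

### A. Markov and Hidden Markov Sources

*1) Sufficient feedback:* If $\delta=0$, then $\mathcal I=0$, and every positive stationary point has zero KLD, whatever the state space. This covers Markov sources of order at most $N$. For $N=0$ it is a hidden Markov counterpart of the single-component setting of [13].

*2) Hidden sources:* A source generated by an $r$-state HMM has $\mathcal I_0\le\log r$, so $\mathcal I_N\to0$. Suppose instead that the source is generated by a kernel with $N=0$ and values in $[a,b]$, $a>0$. By (13) below, two pasts with the same last $N\ge1$ samples give true filters whose ratio is at most $e^{\zeta_N}$. Their laws of the future obey the same ratio bound, so

$$\mathcal I_N\le\zeta_N=2\log\frac ba\cdot\Big(\frac{b-a}{b+a}\Big)^{N-1}.$$

A window of length $O(\log(1/\eta))$ therefore makes all positive stationary points $\eta$-optimal.

*3) Equality:* If the kernel $q(z|s)\mu(x')$ is positive, it is stationary by (14) below, and its KLD is $\delta$. The worst stationary value thus lies between $\delta$ and $\mathcal I$. For a Markov source of order $N+1$ these coincide by (3), so (10) is attained.

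### B. A Random Walk on a Hexagon

One might expect $\delta$ to suffice in Corollary 6(a), since the model can always ignore its hidden state. The following example shows otherwise.

*1) Statistical model:* Label the vertices of a hexagon by $\mathbb Z_6$, and identify $e\in\mathbb Z_6$ with the edge $\{e,e+1\}$. Let $e_n$ be a stationary walk on the edges, with independent steps uniform on $\{-1,0,1\}$. Each time is independently *marked* with probability $\omega\in(0,1)$. An unmarked observation is $e_n\bmod3$. A marked observation displays the mark and $e_n$. Take $N=0$ and $N_x=6$. This model contains the source, with $x_n=e_n$.

The past determines $e_0$ and the future determines $e_1$, because steps can be read modulo 3 and any mark fixes the position. Hence

$$\delta=\omega\log2,\qquad \mathcal I=I(e_0;e_1)=\log2 . \tag{12}$$

*2) A bad local minimum:* Let the states of $\theta^\circ$ be the vertices. From a vertex, it picks one of the two incident edges uniformly and emits that edge's observation, marked with probability $\omega$. It then moves to a uniformly chosen endpoint of the edge. This model assigns probabilities $\frac14,\frac12,\frac14$ to the three steps.

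**Proposition 12.** *For every $\omega\in(0,1)$, the kernel $\theta^\circ$ is a strict local minimum, and $\bar k(\theta^\circ)=\frac13\log\frac{32}{27}>0.08\,\mathcal I$.*

*Proof.* See App. D. □

As $\omega\to0$, the memoryless predictor becomes exact while this local minimum keeps its error. Changes that would repair the step probabilities risk confusing an edge with its antipode, and the next mark penalizes that confusion however late it comes.

## VI. Proof of the Main Theorem

We first express a directional derivative as the effect of changing a single factor in the likelihood. We then choose a factor that emits from $q$ and redraws the state using only the feedback and the new observation. The emission gains $\bar k-\delta$, and redrawing the state loses at most $\mathcal I-\delta$.

Bounding suboptimality by a directional likelihood ratio is classical for convex mixture problems [20], [21]. Here it is the control of the second term that deals with the nonconvexity.

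### A. The Directional Derivative

For positive functions let $d(u,v)=\sup\log(u/v)-\inf\log(u/v)$. We use Birkhoff's theorem [23] in the following form. A kernel with values in $[a,b]$, acting on either side, maps nonzero nonnegative functions into a set of $d$-diameter at most $\Delta=2\log(b/a)$. It also contracts $d$ by the factor $\tau=(b-a)/(b+a)$.

For a positive kernel, the normalized products $\mu K_{n-T+1}\cdots K_n$ and $K_{n+1}\cdots K_{n+T}\mathbf 1$ therefore converge as $T\to\infty$. Their $d$-distances from the limits $\pi_n$ and $\beta_n$ are at most

$$\zeta_T=\Delta\tau^{T-1},\qquad\zeta_\infty=0. \tag{13}$$

The p.d.f. $\pi_n$ is a function of $\mathcal Z_n$ and does not depend on $\mu$. The backward function $\beta_n$ depends only on $(s_n,z_{n+1},z_{n+2},\ldots)$. Both are bounded above and away from zero. With $p_n=\pi_{n-1}K_n\mathbf 1$, we have $\pi_{n-1}K_n=p_n\pi_n$.

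We repeatedly use one elementary fact. For nonnegative kernels $A$ and $A'$, replacing $(\pi,\beta)$ by $(\pi',\beta')$ changes $\pi A\beta/\pi A'\beta$ by a factor of at most $\exp\{d(\pi,\pi')+d(\beta,\beta')\}$. The next lemma is a standard consequence of such forgetting (cf. [25]).

**Lemma 13.** *Let $\theta$ be positive and $\tilde\theta$ bounded. Then $\bar k(\theta)=-E\log p_1-H$, and*

$$-\frac d{dt}\bar k\big(\theta+t(\tilde\theta-\theta)\big)\Big|_{t=0+}=\Lambda(\tilde\theta)-1,\qquad \Lambda(\tilde\theta)=E\Big\{\frac{\pi_0\tilde K_1\beta_1}{\pi_0K_1\beta_1}\Big\}. \tag{14}$$

*Proof.* By (13), $\log(f_j/f_{j-1})=\log p_j+O(\zeta_j)$, which gives the first claim; we may take $a<b$, so that $\tau>0$. For $t\in[0,1/2]$, the kernels $K^t=K+t(\tilde K-K)$ have common positive bounds, and

$$\frac d{dt}\log f_n=\sum_{j=1}^n\frac{\mu K^t_1\cdots K^t_{j-1}(\tilde K_j-K_j)K^t_{j+1}\cdots K^t_n\mathbf 1}{\mu K^t_1\cdots K^t_n\mathbf 1}.$$

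Replacing the finite products by their limits changes the $j$th term by $O(\tau^{j}+\tau^{n-j})$, uniformly in $t$. The derivatives of $n^{-1}E\log f_n$ thus converge uniformly, and (14) follows. □

The proof does not use normalization. In the finite case, $\bar k$ therefore extends to a continuously differentiable function of all positive arrays.

### B. The Cost of Redrawing the State

**Lemma 14.** *Let $\mathcal A$ and $\mathcal B$ be random elements, and let $u$ be a function of $\mathcal A$. Let the p.d.f. $\pi$ be a function of $\mathcal A$, and let $\beta$ be a function of $(u,\mathcal B)$, both bounded above and away from zero. With $\rho=E\{\pi|u\}$,*

$$E\log\frac{\pi\beta}{\rho\beta}\le I(\mathcal A;\mathcal B\mid u).$$

*Proof.* Let $P$ be the law of $(\mathcal A,\mathcal B)$. Let $Q$ keep the law of $\mathcal A$ and draw $\mathcal B$ from its conditional law given $u$. Then $D(P\|Q)=I(\mathcal A;\mathcal B|u)$. Under $Q$, the conditional mean of $\pi$ given $(u,\mathcal B)$ is $\rho$. Hence $V=\pi\beta/\rho\beta$ has $E_QV=1$. The Donsker-Varadhan inequality $E_P\log V\le D(P\|Q)+\log E_QV$ gives the claim. □

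### C. Completion of the Proof

Define the bounded kernel

$$\tilde\theta(z,x'|x,s)=q(z|s)\,\rho(x'|s,z),\qquad \rho(\cdot|s_0,z_1)=E\{\pi_1\mid s_0,z_1\}. \tag{15}$$

The feedback into the state is what makes this kernel admissible. Since $\pi_0\tilde K_1=q(z_1|s_0)\rho$ and $\pi_0K_1=p_1\pi_1$, Jensen's inequality gives

$$\log\Lambda(\tilde\theta)\ge E\log\frac{q(z_1|s_0)}{p_1}-E\log\frac{\pi_1\beta_1}{\rho\beta_1}.$$

The first term equals $\bar k(\theta)-\delta$. In the second, replace $\beta_1$ by $K_2\cdots K_{T+1}\mathbf 1$, at a cost of at most $\zeta_T$. For $T=\infty$, no replacement is made.

Apply Lemma 14 with $\mathcal A=\mathcal Z_1$, $u=(s_0,z_1)$ and $\mathcal B=(z_2,\ldots,z_{T+1})$. By the chain rule, $I(\mathcal A;\mathcal B|u)=\mathcal I^{T+1}-\delta$. Therefore

$$\bar k(\theta)\le\mathcal I^{T+1}+\zeta_T+\log\Lambda(\tilde\theta),\qquad 1\le T\le\infty . \tag{16}$$

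Taking $T=\infty$ and using $\Lambda(\tilde\theta)\le1+G(\theta)$ proves Theorem 5. □

### D. Proof of Corollary 6

*(a)* Let $\theta$ be a local minimum. Its KLD is finite, because positive kernels are dense. Put $\theta^\gamma=(1-\gamma)\theta+1/M$. Since $\theta^\gamma\ge(1-\gamma)\theta$, we have $\bar k(\theta^\gamma)\le\bar k(\theta)+2\gamma$.

For positive $\vartheta$, let $\chi(\vartheta)=\max\log(\theta^\gamma/\vartheta)\ge0$, the maximum being over entries. This function diverges at the boundary. For $\sigma>0$, the function $\bar k+\chi^2/(2\sigma)$ thus has a minimizer $\vartheta$ among positive kernels, and

$$\bar k(\vartheta)+\chi(\vartheta)^2/(2\sigma)\le\bar k(\theta)+2\gamma. \tag{17}$$

Moving a fraction $t$ toward any kernel increases $\chi$ by at most $-\log(1-t)$. Minimality gives $G(\vartheta)\le\chi(\vartheta)/\sigma$. By Theorem 5, $\bar k(\vartheta)\le\mathcal I+\chi(\vartheta)/\sigma$.

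By (17), $\chi(\vartheta)^2\le2\sigma(\bar k(\theta)+1)$. Also, $\vartheta\ge e^{-\chi(\vartheta)}(1-\gamma)\theta$, and both kernels are normalized. We can therefore fix $\sigma$ so small that, for all small $\gamma$, the kernel $\vartheta$ is close enough to $\theta$ to satisfy $\bar k(\vartheta)\ge\bar k(\theta)$.

Then (17) gives $\chi(\vartheta)^2\le4\sigma\gamma$, so $\bar k(\theta)\le\mathcal I+2\sqrt{\gamma/\sigma}$. Let $\gamma\to0$.

*(b)* On $\Theta_\gamma$ we may take $a=1/M$ and $b=1$, so $\zeta_T\le2e^{-2(T-1)/M}\log M$. For $\delta>0$, the choice $T=1+\lceil\frac M2\log^+\frac1\delta\rceil$ gives

$$\mathcal I^{T+1}+\zeta_T\le\delta\Big(3+\frac M2\log^+\frac1\delta+2\log M\Big)\le M\delta\Big(3+\log^+\frac1\delta\Big).$$

Together with the choice $T=\infty$, this shows that

$$\mathcal I^{T+1}+\zeta_T\le\mathcal J\quad\text{for some }T\le\infty. \tag{18}$$

The kernel $\hat\theta=(1-\gamma)\tilde\theta+1/M$ lies in $\Theta_\gamma$, and $\Lambda(\hat\theta)\ge(1-\gamma)\Lambda(\tilde\theta)$. By (16), every $\theta\in\Theta_\gamma$ satisfies

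$$\bar k(\theta)\le\mathcal J+2\gamma+\log\Lambda(\hat\theta). \tag{19}$$

At a stationary point, $\Lambda(\hat\theta)\le1$. □

## VII. Conclusion

When observations are fed back through a free kernel, the KLD at every positive stationary point is at most the information between past and future that the feedback omits. On finite alphabets, this turns convergence to stationary points into near-optimal prediction, and into near-optimal signal estimation when the sensor is known, positive and invertible. The hexagon shows that, without a floor on the probabilities, the one-step information does not suffice.

The results concern free kernels, or free transitions with a known sensor. They do not cover ordinary HMMs without feedback or low-dimensional parametric feedback, and the step-size threshold in Theorem 8 is not explicit. It remains to find small parametric families that contain enough of the kernels (15) to inherit the bound.

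## Appendix A: Proof of Theorem 7

Let $\mathcal S$ be the set of probability vectors with entries at least $\gamma/N_x$. For a map $\nu$ from feedback values to $\mathcal S$, put

$$a(x)=\frac{\nu(x|s_{-1})\,m(z_0|x)}{p_0}=\frac{\nu(x|s_{-1})}{\pi_{-1}(x)}\,\alpha_0(x)\le M\alpha_0(x).$$

We claim that

$$E\sum_xa(x)\le1+14M^2\sqrt{\mathcal J}. \tag{20}$$

This is trivial if $\mathcal J>1$, so assume $\mathcal J\le1$.

Each $K_n$ is a positive diagonal matrix times a matrix with entries in $[1/M,1]$. Diagonal scaling preserves $d$, so (13) and (18) hold with the constants used for $\Theta_\gamma$. Choose $T$ as in (18). Put $\zeta=\zeta_T\le1$ and $\beta=K_1\cdots K_T\mathbf 1$, with $\beta=\beta_0$ if $T=\infty$.

Apply stationarity to the direction that sets every row of $\phi(\cdot|\cdot,s)$ equal to $\nu(\cdot|s)$. By (14), used at two consecutive times, and $e^\zeta\le1+2\zeta$,

$$E\frac{\nu(\cdot|s_0)\beta}{\pi_0\beta}\le1+2\zeta,\qquad E\frac{\nu(\cdot|s_{-1})K_0\beta}{\pi_{-1}K_0\beta}\le1+2\zeta \tag{21}$$

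for every such $\nu$.

Let $\rho=E\{\pi_0|s_0\}\in\mathcal S$ and $V=\pi_0\beta/\rho\beta$. Lemma 14 and Jensen's inequality give $EV^{-1/2}\ge1-\mathcal I^T/2$, and (21) gives $EV^{-1}\le1+2\zeta$. Hence $W=1-V^{-1/2}$ has $EW^2\le2\mathcal J$. Since $1-V^{-1}=2W-W^2$, we obtain $E|1-V^{-1}|\le5\sqrt{\mathcal J}$.

Write $\phi_x=\phi(\cdot|x,s_0)$, and define

$$R_x=\frac{\phi_x\beta}{\pi_0\beta},\qquad \tilde R_x=\frac{\phi_x\beta}{\rho\beta}=VR_x\le M,\qquad\bar R_x=E\{\tilde R_x|s_0\}.$$

Let $w\ge0$ be a function of $\mathcal Z_0$ with $\sum_xw(x)\le1$. Replacing $R_x$ by $\tilde R_x$ changes $E\sum w(x)R_x$ by at most $5M\sqrt{\mathcal J}$. Next make $\mathcal Z_0$ and $(z_1,\ldots,z_T)$ conditionally independent given $s_0$. By Pinsker's inequality, this changes the expectation by at most $M\sqrt{\mathcal J/2}$. Thus

$$\Big|E\sum_xw(x)(R_x-\bar R_x)\Big|\le\xi:=6M\sqrt{\mathcal J}. \tag{22}$$

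In the first inequality of (21), take $\nu(\cdot|s_0)$ to be the row $\phi_x$ with the largest $\bar R_x$. By (22), $E\max_x\bar R_x\le1+2\zeta+\xi$.

Since $\pi_0=\sum\alpha_0(x)\phi_x$, we also have $\sum_xE\{\alpha_0(x)|s_0\}\bar R_x=1$. In particular $\max_x\bar R_x\ge1$, and

$$E\sum_x\alpha_0(x)(1-\bar R_x)^+\le E\sum_x\alpha_0(x)\big(\max_y\bar R_y-\bar R_x\big)\le\xi+2\zeta .$$

The second inequality of (21) reads $E\sum a(x)R_x\le1+2\zeta$. Applying (22) to $w=a/M$ now gives

$$E\sum_xa(x)\le1+2\zeta+M\xi+M(\xi+2\zeta).$$

As $M\ge2$ and $\zeta\le\sqrt{\mathcal J}$, this proves (20).

Choose $\nu(x|s_{-1})=(1-\gamma)\Pr\{x_0^*=x|s_{-1}\}+\gamma/N_x$. Then $\sum a(x)\ge(1-\gamma)q(z_0|s_{-1})/p_0$. Jensen's inequality and (20) give the first bound in (11).

For the second bound, let $\pi^*$ be the law of $x_0^*$ given $\mathcal Z_{-1}$. Bayes' formula, the triangle inequality and Pinsker's inequality give

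$$E\{\|\alpha_0-\alpha_0^*\|_1\mid\mathcal Z_{-1}\}\le2\|\pi_{-1}-\pi^*\|_1\le2\kappa\sqrt{2D(\pi^*m\|\pi_{-1}m)}. \tag{23}$$

The divergence on the right has mean $\bar k$, so Jensen's inequality completes the proof. □

## Appendix B: Convergence of RML and EM

*Proof of Theorem 8.* Constants may depend on $\Theta$ and on the source. We write $o(1)$ for a deterministic quantity that vanishes with $\epsilon$.

*Freezing the parameter.* By (6), $Y_n$ is the derivative of $\log\hat p_n(z_n)$ under a common shift of $\theta_0,\ldots,\theta_{n-1}$. Hence

$$Y_n=\sum_{j\le n}(\Gamma_{j|n}-\Gamma_{j|n-1}),\qquad\Gamma_{j|n}=\frac{\hat\pi_{j-1}(\nabla K_j)K_{j+1}\cdots K_n\mathbf 1}{\hat\pi_{j-1}K_j\cdots K_n\mathbf 1},\qquad\Gamma_{n|n-1}=0 .$$

Birkhoff's theorem also applies to varying kernels, so the $j$th term is $O(\tau^{n-j})$. Thus $Y_n$ is bounded, and $\theta_n$ moves by $O(\epsilon)$ per step.

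Dropping the terms with $j\le n-T$ and restarting the filter at time $n-2T$ changes $Y_n$ by $O(T\tau^T)$. What remains is a fixed continuous function of the last $2T$ triples $(\theta_{j-1},s_{j-1},z_j)$. The same holds for $\log\hat p_n(z_n)$. Consequently, for large $n$,

$$Y_n=Y(\theta_{n-1},\mathcal Z_n)+o(1),\qquad\log\hat p_n(z_n)=\log p_n(\theta_{n-1})+o(1). \tag{24}$$

The functions on the right are the stationary limits for a fixed parameter. They are bounded and equicontinuous in $\theta$, with means $-\nabla\bar k(\theta)$ and $-\bar k(\theta)-H$.

*Averaging.* Let $F(\theta,\mathcal Z_n)$ be bounded, equicontinuous in $\theta$, and of mean zero for each $\theta$. We claim that, w.p.1,

$$\limsup_n\Big|\frac1n\sum_{j\le n}F(\theta_{j-1},\mathcal Z_j)\Big|\le o(1). \tag{25}$$

Average over sliding blocks of length $T$, and freeze $\theta$ at the start of each block. For fixed $T$, this costs $o(1)$. By the ergodic theorem, the remaining limit superior is at most $E\sup_\theta|T^{-1}\sum_{i=1}^TF(\theta,\mathcal Z_i)|$. This tends to zero as $T\to\infty$, by the mean ergodic theorem on a finite net of $\Theta$. This proves (25).

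*Descent.* The Hessian of $\log f_n$ is the posterior mean of the complete-data Hessian plus the posterior covariance of the complete-data score. The posterior chain has transitions proportional to $K_j(x,x')(K_{j+1}\cdots K_n\mathbf 1)(x')$, so it satisfies a uniform Doeblin condition. Both terms are therefore $O(n)$, and $\nabla\bar k$ is $\lambda$-Lipschitz on $\Theta$ for some $\lambda>0$.

Following [24], consider the envelope $\Phi(\theta)=\min_{u\in\Theta}\{\bar k(u)+\lambda|u-\theta|^2\}$. The minimizer $u(\theta)$ is unique and continuous. Put $v(\theta)=\theta-u(\theta)$. From $\Phi\le\bar k$ and the Lipschitz bound,

$$\langle\nabla\bar k,v\rangle\ge\tfrac\lambda2|v|^2 .$$

Since projection is nonexpansive,

$$\Phi(\theta_n)\le\Phi(\theta_{n-1})+2\lambda\epsilon\langle v(\theta_{n-1}),Y_n\rangle+O(\epsilon^2).$$

Sum this inequality, and use (24) and (25) with $F=\langle v,Y+\nabla\bar k\rangle$. Since $\Phi$ is bounded, we get $\limsup\frac1n\sum|v(\theta_{j-1})|^2\le o(1)$.

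Every zero of $v$ is stationary in $\Theta$. By compactness, $\bar k\le B+\eta/2+C_\eta|v|^2$ on $\Theta$ for some constant $C_\eta$. Hence $\limsup\frac1n\sum\bar k(\theta_{j-1})\le B+\eta/2+o(1)$.

By (24), (25) and the ergodic theorem, the same bound holds for the average of $\log\{h(z_j|\mathcal Z_{j-1})/\hat p_j(z_j)\}$. These terms differ from $D_j$ by martingale differences of bounded variance, whose average tends to zero w.p.1. □

*Proof of Corollary 9.* Combine Theorem 8 with Corollary 6(b) for (a), and with Theorem 7 for (b). For fixed $\gamma$, both $\delta_N$ and $\mathcal J$ tend to zero with $N$. For (b), the argument of (23) bounds the conditional mean of $\|\hat\alpha_j-\alpha_j^*\|_1$ by $2\kappa\sqrt{2D_j}$. Apply the martingale law of large numbers and Jensen's inequality. □

*Proof of Theorem 10.* Jensen's inequality for the posterior law of the hidden path gives the usual EM inequality

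$$\bar k(\theta)-\bar k(\theta')\ge\sum c_\theta\log(\theta'/\theta).$$

Put $e_\ell=\bar k(\theta^{(\ell)})-\mathcal J-2\gamma$. This sequence is nonincreasing. Suppose $e_\ell>0$, and take $\hat\theta$ from (19) at $\theta=\theta^{(\ell)}$. The ratio $y=\hat\theta/\theta$ lies in $[0,M]$. Moreover, $\sum c_\theta=1$ and $\sum c_\theta y=\Lambda(\hat\theta)=:\Lambda\ge\exp(e_\ell)$. Hence $\sum c_\theta(y-1)^2\le M\Lambda$.

The maximizer in (7) does at least as well as $\theta+t(\hat\theta-\theta)$ with $t=(\Lambda-1)/(2M\Lambda)$. Using $\log(1+u)\ge u-u^2$ for $u\ge-1/2$,

$$e_\ell-e_{\ell+1}\ge\frac{(\Lambda-1)^2}{4M\Lambda}\ge\frac{(\log\Lambda)^2}{4M}\ge\frac{e_\ell^2}{4M}.$$

Thus $1/e_\ell$ grows by at least $1/(4M)$ per iteration while $e_\ell$ remains positive. □

## Appendix C: Proof of Theorem 11

Let $\rho\in\mathcal R$ be a probability vector. Choose an $N_x\times r$ matrix $V$ with left kernel $\mathcal R$, and a matrix $U$ with $UV=I$. Subtracting multiples of $\rho$ from the rows of $U$, we may assume $U\mathbf 1=0$.

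For each matrix $K=\theta(z,\cdot|\cdot,s)$, write $UK=C+BU$, where $B=UKV$ and the rows of $C$ lie in $\mathcal R$. Invariance gives $KV=VB$, and normalization gives $\sum_zC\mathbf 1=0$. Call a family $(B,C)$ *admissible* if the rows of $C$ lie in $\mathcal R$ and $\sum_zC\mathbf 1=0$ for each $s$.

For admissible $(B',C')$ near $(B,C)$, the matrices $K+V\{C'-C+(B'-B)U\}$ form a positive kernel with the same action on $\mathcal R$. Since the filter may be started at $\rho$, we have $\pi_n\in\mathcal R$. Hence $\pi_n$, $p_n$ and $\bar k$ are unchanged, and all these nearby kernels are local minima. Normalize $\beta_n$ by $\pi_n\beta_n=1$, so that $\beta_{n-1}=K_n\beta_n/p_n$. For $v\in\mathcal R$, the value $v\beta_n$ is also unchanged.

For arbitrary row vectors $b(s,z)$, both directions $\pm\mathbf 1b(s,z)U$ are feasible. At each of these local minima, (14) gives $E\{b_0U\beta_0/p_0\}=0$, where a subscript $j$ means evaluation at $(s_{j-1},z_j)$. Iterating $UK=C+BU$ yields

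$$\sum_{j\ge1}g_j(B,C)=0,\qquad g_j(B,C)=E\frac{b_0B_1\cdots B_{j-1}C_j\beta_j}{p_0\cdots p_j}. \tag{26}$$

The terms and the remainder decay geometrically. Indeed, (13) and $\pi_jV=0$ give $B_1\cdots B_j=UK_1\cdots K_jV=O(\tau^j)\,p_1\cdots p_j$.

Replace $B$ by $tB$ in (26). This gives a power series with radius of convergence above one that vanishes for $t$ near one, so every $g_j$ is zero. The argument applies to all admissible families in a neighborhood. Since $g_j$ is a polynomial, it vanishes for every admissible family.

Let $K'$ and $\mu'$ be the matrices and the initial law of $\theta'$. Take

$$b=\mu'K',\qquad B=K',\qquad C=K'\mathbf 1\rho-\mathbf 1\rho K .$$

This family is admissible, and $g_j=\Psi_j-\Psi_{j-1}$, where

$$\Psi_j=E\Big\{\frac{\mu'K_0'\cdots K_j'\mathbf 1}{p_0\cdots p_j}\,\rho\beta_j\Big\}.$$

Thus $\Psi_j$ is constant. Since $\rho\beta_j$ is bounded away from zero, Jensen's inequality gives $E\log(\mu'K_0'\cdots K_j'\mathbf 1)\le(j+1)E\log p_0+O(1)$. Divide by $j+1$ and let $j\to\infty$. □

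## Appendix D: Proof of Proposition 12

Let $\omega_1=\omega$ and $\omega_0=1-\omega$, and let $\mathbf 1_e$ be the indicator of the endpoints of $e$. For an observation $z$ with mark indicator $b$,

$$K^\circ(z)=\frac{\omega_b}4\sum_{e\sim z}\mathbf 1_e\mathbf 1_e^\top,$$

where the sum is over the one or two edges consistent with $z$. Hence $\pi_n\propto\mathbf 1_{e_n}^\top$ and $\beta_n\propto\mathbf 1_{e_{n+1}}$. The KLD is that between $(\frac13,\frac13,\frac13)$ and $(\frac14,\frac12,\frac14)$, as stated.

Extend (5) to nonnegative arrays $\vartheta$, and put $\mathcal L=\bar k+\frac16\sum\vartheta$. On kernels, $\mathcal L=\bar k+1$. It suffices to show that $\theta^\circ$ is a strict local minimum of $\mathcal L$ among nonnegative arrays.

*1) Arrays with the same support.* Such an array consists of positive $2\times2$ blocks $A_{e,b}$. Once the record contains a mark, only the true sequence of edges contributes to the likelihood.

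Consider a stay of length $j$ on edge $e$, entered through endpoint $i$ and left through $i'$. It contributes the factor $(A_{e,b_1}\cdots A_{e,b_j})_{ii'}$. Stays on a given edge occur at rate $1/9$. The variables $i,i',j$ and the marks are independent, $i$ and $i'$ are uniform, and $j$ is geometric with $\Pr\{j=1\}=2/3$ and mean $3/2$. Thus

$$\bar k+H=-\tfrac19\sum_eE\log(A_{e,b_1}\cdots A_{e,b_j})_{ii'} .$$

This function is smooth, since its derivatives are bounded by moments of $j$. For one edge, write

$$A_{e,b}=\frac{\omega_b}4\begin{pmatrix}1&1\\1&-1\end{pmatrix}\begin{pmatrix}1+u_b&v_b\\w_b&y_b\end{pmatrix}\begin{pmatrix}1&1\\1&-1\end{pmatrix}.$$

Expand to second order and average over $i,i'$. Up to a constant, the logarithm of the factor becomes

$$\sum_{l\le j}\big(u_{b_l}-\tfrac12u_{b_l}^2\big)+\sum_{l<j}v_{b_l}w_{b_{l+1}}-\tfrac12\big(w_{b_1}^2+v_{b_j}^2+1_{\{j=1\}}y_{b_1}^2\big).$$

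The entries of $A_{e,b}$ sum to $\omega_b(1+u_b)$, so the linear terms cancel in $\mathcal L$. The quadratic term is $1/9$ times

$$\tfrac34Eu_b^2+\tfrac13Ey_b^2+\tfrac12\big(Ev_b^2+Ew_b^2-Ev_b\,Ew_b\big),$$

which is positive definite. Hence $\theta^\circ$ is a strict local minimum among these arrays.

*2) Entries outside the support.* At $\theta^\circ$, the stationary expression for the derivative of the log-likelihood rate in the entry $(z,x,x')$ is

$$g(z,x,x')=E\Big\{1_{\{z_0=z\}}\frac{\pi_{-1}(x)\beta_0(x')}{\pi_{-1}K_0^\circ\beta_0}\Big\}=\frac23\sum_{e\sim z}\varphi_e(x)\varphi_e(x').$$

Here $\varphi_e(x)=E\{\mathbf 1_{e_1}(x)/|e_1\cap e|\mid e_0=e\}$. It equals $1/2$ on $e$, $1/3$ at the two neighboring vertices, and $0$ on the antipodal edge. Outside the support, therefore, $g\le\frac23\cdot\frac29=\frac4{27}<\frac16$.

*3) Continuity of this derivative.* Let $t=\max|\vartheta-\theta^\circ|$ be small, and let $C$ denote constants that depend on $\omega$. Consider $\ell$ consecutive observations, with true edges $e_1,\ldots,e_\ell$. Let $P$ and $P^\circ$ be their matrix products under $\vartheta$ and $\theta^\circ$, and put $F=\prod_l(\omega_{b_l}/4)\prod_{l<\ell}|e_l\cap e_{l+1}|$.

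If there is a mark, then $P^\circ=F\mathbf 1_{e_1}\mathbf 1_{e_\ell}^\top$. Otherwise the antipodal term is added. Expand $P$ in $\vartheta-\theta^\circ$, and apply this formula to each unperturbed run. A term with $i$ perturbed factors has entries at most $F(Ct)^i$ in absolute value. Thus, entrywise,

$$|P-P^\circ|\le F\eta_\ell,\qquad\eta_\ell=(1+Ct)^\ell-1,\qquad P\ge(1-Ct)^\ell P^\circ .$$

For a forward vector $v$ at a time when the true edge is $e$, let $r(v)=\|v\|_1/\min_{x\in e}v(x)$. If the next $\ell$ observations contain a mark, then

$$vP\propto\mathbf 1_{e_\ell}^\top+\xi,\qquad\|\xi\|_\infty\le\eta_\ell\,r(v),\qquad r(vP)\le(1-Ct)^{-\ell}\big(2+6\eta_\ell\,r(v)\big). \tag{27}$$

For an initial stretch without marks, $r(\mu P)\le(1-Ct)^{-\ell}(4+18\eta_\ell)$.

Read backward from any time, and cut just before each mark. The lengths are independent geometric variables, with the initial stretch truncated. For small $t$, the coefficient $6\eta_\ell(1-Ct)^{-\ell}$ has $L^4$ norm below $1/2$. Iterating (27) bounds $r$ in $L^4$, uniformly in time and in $\vartheta$. The same holds for backward vectors $w$.

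The $j$th term of $\partial\log f_n/\partial\vartheta(z,x'|x)$ is

$$1_{\{z_j=z\}}\frac{v(x)w(x')}{vK_jw}\le C\,r(v)\,r(w),$$

so it is bounded in $L^2$. By (27), its expectation tends to $g(z,x,x')$ as $t\to0$ and $\min(j,n-j)\to\infty$, uniformly in $\vartheta$. For small $t$ and large $n$, the derivative of $n^{-1}E\log f_n$ in each entry outside the support is therefore at most $\frac16-c$, for a constant $c>0$.

Let $\vartheta'$ be $\vartheta$ with those entries set to zero. Integrating from $\vartheta'$ to $\vartheta$ and letting $n\to\infty$ gives $\mathcal L(\vartheta)\ge\mathcal L(\vartheta')+c\sum(\vartheta-\vartheta')$. Step 1 completes the proof. □
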